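\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{{\rm D}}
\newcommand{\id}{{\rm id}}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\conv}{{\rm conv}\,}
\newcommand{\sgn}{{\rm sgn}\,}
\newcommand{\gap}{{\rm gap}\,}
\newcommand{\Cone}{{\rm C}^{1}}
\newcommand{\Coneone}{{\rm C}^{1,1}}
\newcommand{\Cinf}{{\rm C}^{\infty}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title[Rigidity in the Polyak convexity principle]{Rigidity in the Polyak
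convexity principle for $p>2$, with application to Lagrangian duality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The Polyak convexity principle says that a regular $\Coneone$ mapping carries
small balls onto convex sets. It holds in $L^p$ for $1<p\le 2$ and is known to
fail for $p>2$. The present paper asks which mappings still obey it in the
latter range. If the measure has no atoms, a continuous injective mapping does
so if and only if it is linear-fractional. For a $\sigma$-finite measure, in
dimension at least three, a $\Cone$ local diffeomorphism does so if and only if
it is linear-fractional after a separate $\Coneone$ change of variable on each
atom. The same description holds for $\Coneone$ submersions from $l^p_n$ to
$\R^m$, $n\ge3$, with pairwise independent partial derivatives, except for
$(n,m)=(3,2)$, where further solutions arise from plane cubic curves. An
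application to the vanishing of the duality gap on small $p$-balls is then given.
\end{abstract}

\maketitle

\section{Introduction}

B.T. Polyak proved in \cite{Poly01} that a $\Coneone$ mapping between Hilbert
spaces, whose derivative at a point is onto, carries small balls centered there
onto convex sets. The principle was extended in \cite{BBPP12,Uder13} to Banach
spaces with modulus of convexity of power type $2$. In \cite{Uder17}, A. Uderzo
replaced balls with arbitrary sets, lying near the regular point and having a
sufficiently large quadratic modulus of convexity. These results cover $l^p$
and $L^p$ for $1<p\le 2$. For $p>2$ the spaces are still uniformly convex, but
their spheres have flat directions. In answer to a question of Polyak,
G. Rei{\ss}ig \cite[Example 3.4]{Reis07} showed that the mapping
$(x_1+\epsilon x_2^2,x_2)$ destroys the convexity of the balls of $l^p_2$
centered at the origin, however small they are.

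Such an example shows that the principle fails for some mappings. It does not
tell whether the failure is exceptional, or what the remaining mappings look
like. The present paper considers the following question, which does not seem
to have been raised: \emph{for $p>2$, which mappings carry all small balls of
$L^p$ onto convex sets?} Linear-fractional mappings certainly do, since they
preserve every convex set. Coordinatewise changes of variable in $l^p$ do as
well. The answer found here is that there is almost nothing else.

On an atomless measure space, every continuous injective mapping with this
property is linear-fractional (Theorem \ref{thm:atomless}). No
differentiability is assumed. Thus the principle passes from holding for all
$\Coneone$ local diffeomorphisms, at $p=2$, to holding only for those which
preserve all convex sets, as soon as $p>2$. In the presence of atoms, and in
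dimension at least three, the admissible $\Cone$ local diffeomorphisms are
exactly the compositions of mappings of the two kinds above (Theorem
\ref{thm:atoms}). The same is true of submersions $l^p_n\to\R^m$, $n\ge3$, whose
partial derivatives are pairwise independent, with a single exception: for
$(n,m)=(3,2)$ there are additional solutions, governed by plane cubic curves
(Theorem \ref{thm:subm}).

The closest earlier work in the real setting is that of Rei{\ss}ig, whose
second-order criterion \cite[Theorem 3.2]{Reis07} decides whether the image of
one given sublevel set under a $\Coneone$ diffeomorphism is convex. The
obstruction at a flat direction exploited in his example is the starting point
of Proposition \ref{pro:ruling} below. In several complex variables, convexity
of an image is known to force a coordinatewise form: see \cite{Suff70} for
biholomorphic mappings of the polydisc, and \cite{LiuZha97} for the first Taylor
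coefficients of such mappings of the complex $p$-ball, $p>2$. Those results rest
on holomorphy. Mappings which are assumed to preserve segments, or lines in
finitely many directions, are studied in \cite{ArFlMi12,ArtSlo17}. Here the
preservation of lines has to be deduced from the convexity of images of balls.

The paper is organized as follows. Section \ref{Sec:2} introduces the model
mappings and collects the tools, which concern intersections of balls,
supporting functionals and webs of lines. Section \ref{Sec:3} contains the three
classification theorems, with comments on their hypotheses. Section \ref{Sec:4}
characterizes a class of equality constrained problems having no duality gap on
small $p$-balls.

\section{Notations and preliminaries}\label{Sec:2}

All spaces are real, $\Y$ is a Banach space, and $\X=L^p(\mu)$ for a nonzero
$\sigma$-finite measure $\mu$. Unless otherwise stated, $2<p<\infty$ and
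$1/p+1/q=1$. The space $\R^n$ with the $p$-norm is denoted by $l^p_n$. Balls
$\ball{x}{r}$ are closed and have positive radius. The set $\Omega\subseteq\X$
is open, and $\D f$ denotes the Fr\'echet derivative of $f$.

A \emph{band} is the subspace of the functions vanishing outside a given
measurable set. Its \emph{band projection} is multiplication by the indicator of
that set. If $\X=\X'\oplus\X''$ with complementary bands, then
$\|x'+x''\|^p=\|x'\|^p+\|x''\|^p$. In particular, separating the atoms gives
$\X=\X_c\oplus l^p(I)$, where $\X_c$ is atomless. Accordingly, we write
$x=(x_c,(x_i)_{i\in I})$ and denote by $e_i$ the unit vectors of $l^p(I)$.

For a unit vector $\xi\in\X^*=L^q(\mu)$, put $u_\xi=|\xi|^{q-1}\sgn\xi$. This is
the only unit vector with $\pair{\xi}{u_\xi}=1$, and $\xi=|u_\xi|^{p-2}u_\xi$.
Taylor's formula and H\"older's inequality give, with $K=p(p-1)2^{p-3}$,
\begin{equation}\label{in:smooth}
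 \|u_\xi+v\|^p\le 1+K\|v\|^2\qquad\hbox{if }\pair{\xi}{v}=0\hbox{ and }\|v\|\le1.
\end{equation}

\begin{definition}
A mapping $f:\Omega\to\Y$ has the \emph{Polyak property around} $x_0$ if there
is $\rho>0$ such that $\ball{x_0}{\rho}\subseteq\Omega$ and $f(S)$ is convex for
every ball $S\subseteq\ball{x_0}{\rho}$.
\end{definition}

As in \cite[Theorem 3.2]{Uder17}, the sets $S$ need not be centered at $x_0$.
By that theorem, if $1<p\le2$, every $\Coneone$ mapping has the Polyak property
around $x_0$ provided that $\D f(x_0)$ is invertible, or that it is onto and
$\dim\X<\infty$.

\subsection{Linear-fractional and diagonal mappings}

\begin{definition}
(i) A mapping is \emph{linear-fractional} if it has the form
$$
 P(x)=y_0+\frac{\Lambda x}{1+\pair{\lambda}{x}},
$$
with $y_0\in\Y$, $\lambda\in\X^*$ and $\Lambda:\X\to\Y$ bounded and linear. It
is considered on the set where the denominator is positive, and there it
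carries convex sets onto convex sets.

(ii) A mapping defined near $0\in\X$ is \emph{diagonal} if it has the form
$$
 \Phi(x)=(x_c,(\phi_i(x_i))_{i\in I}),\qquad \phi_i(0)=0,\quad\phi_i'(0)=1,
$$
where the derivatives $\phi_i'$ have a common Lipschitz constant on a common
interval around $0$.
\end{definition}

\begin{lemma}\label{lem:diag}
Let $\Phi$ be diagonal and let $M\ge0$. There is $\rho>0$ such that, for all
$i\in I$ and $|\alpha|\le\rho$, the $\Coneone$ function
$\theta_{i,\alpha}(z)=|\phi_i^{-1}(z)-\alpha|^p$ satisfies
$$
 \theta_{i,\alpha}''\ge M|\theta_{i,\alpha}'|\qquad\hbox{a.e. on }\phi_i([-\rho,\rho]).
$$
Moreover, $P\circ\Phi$ has the Polyak property around $0$ for every
linear-fractional $P$.
\end{lemma}

\begin{proof}
Put $\psi=\phi_i^{-1}$. For small $\rho$, one has $1/2\le\psi'\le2$ and
$|\psi''|$ is bounded, uniformly in $i$. Since $|\psi-\alpha|\le2\rho$,
$$
 \theta_{i,\alpha}''-M|\theta_{i,\alpha}'|\ge p|\psi-\alpha|^{p-2}
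 \left((p-1)(\psi')^2-2\rho|\psi''|-2\rho M\psi'\right),
$$
which is nonnegative if $\rho$ is small enough. If
$\ball{a}{r}\subseteq\ball{0}{\rho}$, then $\Phi(\ball{a}{r})$ consists of the
points $z$ with $z_i\in\phi_i([-\rho,\rho])$ for all $i$ and
$\|z_c-a_c\|^p+\sum_i\theta_{i,a_i}(z_i)\le r^p$. This set is convex.
\end{proof}

The following local form of the fundamental theorem of projective geometry is
\cite[Theorem 2.17]{ArFlMi12}.

\begin{theorem}\label{thm:FTPG}
Let $U\subseteq\R^d$, $d\ge2$, be open and convex. An injective mapping
$U\to\R^d$, which carries every segment onto a segment, is the quotient of an
affine mapping by an affine function not vanishing on $U$.
\end{theorem}

\subsection{Intersections of balls}

In a Hilbert space, the intersection of the unit balls containing two close
points $a,b$ has width of order $\|a-b\|^2$. In an atomless $L^p$ it is much
thinner. The proof uses Lyapunov's theorem \cite[Chapter IX]{DieUhl77} in the
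following form. If $\mu$ is atomless, $h_1,\dots,h_k$ are integrable and
$0\le\omega\le1$ is measurable, then there is a set $A$ with
$\int_Ah_j=\int\omega h_j$ for all $j$. Splittings of this kind are a standard
device in the theory of narrow operators \cite{PopRan13}.

\begin{lemma}\label{lem:thin}
Let $\mu$ be atomless and let $0<\|a-b\|\le R$. Suppose that $z$ belongs to
every ball of radius at most $2R$ which contains $a$ and $b$.
\begin{itemize}
\item[(i)] If $2<p<\infty$, the distance of $z$ from the line through $a$ and
$b$ is at most $(K+1)R^{-p/2}\|a-b\|^{1+p/2}$.
\item[(ii)] If $p=1$, then $z\in[a,b]$.
\end{itemize}
\end{lemma}

\begin{proof}
One can assume that $R=1$, $a=-h$ and $b=h$, with $\tau=\|h\|\le1/2$.

(i) Let $d$ be the distance in question, and suppose $d>0$. Take a unit
$\xi_0\in L^q$ with $\pair{\xi_0}{h}=0$ and $\pair{\xi_0}{z}=d$, and put
$\epsilon=\tau^{p/2-1}<1$. There is a set $A$ over which each of the functions
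$\xi_0h$, $\xi_0z$, $|\xi_0|^q$, $|h|^p$ has $\epsilon^p$ times its total
integral. Then $\xi=\epsilon^{1-p}\chi_A\xi_0$ is a unit vector, and
$$
 \pair{\xi}{\chi_Ah}=0,\qquad\pair{\xi}{z}=\epsilon d,\qquad\|\chi_Ah\|=\epsilon\tau.
$$
Since $u_\xi$ vanishes outside $A$, inequality \eqref{in:smooth} yields
$$
 \|u_\xi\pm h\|^p\le 1+K\epsilon^2\tau^2+\tau^p=1+(K+1)\tau^p.
$$
The ball with center $-u_\xi$ and radius $\max_\pm\|u_\xi\pm h\|\le3/2$ contains
$\pm h$, and hence $z$. Therefore
$1+\epsilon d\le\|u_\xi+z\|\le1+(K+1)\tau^p$, so that
$d\le(K+1)\tau^{1+p/2}$.

(ii) Notice that $\|z\|\le\tau$. Put $\omega=|h|+|z|$ and let $\sigma$ be
measurable with values $\pm1$. For $x\in\{h,-h,z\}$ one has
$\|x+\sigma\omega\|=\int\omega+\int\sigma x\le3/2$. The hypothesis thus gives
$\int\sigma z\le|\int\sigma h|$. By Lyapunov's theorem and homogeneity, the same
inequality holds for all $\sigma\in L^\infty$. This means that $z\in[-h,h]$.
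\end{proof}

\subsection{Supported functionals}

In this subsection, $f$ is of class $\Cone$ near $x$ and $\D f(x)$ is onto.

\begin{definition}
Let $y^*\in\Y^*$ be such that $\xi=\D f(x)^*y^*$ is a unit vector. Then $y^*$,
and every nonzero multiple of it, is said to be \emph{supported at $x$} (with
radius $r$) if $\pair{y^*}{f(\cdot)}$ attains at $x$ both its maximum over
$S_-=\ball{x-ru_\xi}{r}$ and its minimum over $S_+=\ball{x+ru_\xi}{r}$.
\end{definition}

\begin{lemma}\label{lem:supp}
With the above notations, let $f$ be $\ell$-Lipschitz on $\ball{x}{2r}$.
\begin{itemize}
\item[(i)] If $f(x)$ is interior neither to $\conv f(S_-)$ nor to
$\conv f(S_+)$, then $y^*$ is supported at $x$ with radius $r$.
\item[(ii)] Let $y^*$ be supported at $x$ with radius $r$, and let $\X',\X''$
be complementary bands, with $\xi$ vanishing on $\X''$. If
$v\in\X'\cap\ker\xi$, $w\in\X''$ and $\|v\|,\|w\|\le r$, then
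$$
 |\pair{y^*}{f(x+v+w)-f(x)}|\le\ell\|y^*\|\left(Kr^{-1}\|v\|^2+r^{1-p}\|w\|^p\right).
$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) By the Lyusternik-Graves theorem, $f(S_-)$ has nonempty interior. So some
$z^*\ne0$ attains its maximum over $f(S_-)$ at $f(x)$. Then $\D f(x)^*z^*$ is an
outer normal to $S_-$ at $x$, that is, a nonnegative multiple of $\xi$. Since
$\D f(x)^*$ is injective, $z^*$ is a positive multiple of $y^*$. The argument
for $S_+$ is symmetric.

(ii) As $u_\xi\in\X'$, inequality \eqref{in:smooth} gives
$$
 \|u_\xi\pm(v+w)/r\|^p\le1+Kr^{-2}\|v\|^2+r^{-p}\|w\|^p.
$$
Hence $x+v+w$ is within $Kr^{-1}\|v\|^2+r^{1-p}\|w\|^p$ of both $S_-$ and $S_+$.
The first ball gives the upper bound and the second gives the lower bound.
\end{proof}

The exponent $p>2$ in this estimate has two consequences. Translates of a band
are mapped into affine subspaces, and these subspaces form a pencil.

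\begin{proposition}\label{pro:ruling}
Let $\X',\X''$ be nonzero complementary bands and let $\Z$ be a nonzero Banach
space. Let $f=(F,G)$, with values in $\Z\times\X''$, be of class $\Cone$ near
$0$, with $f(0)=0$. Suppose that:
\begin{itemize}
\item[(i)] $\D f(0)$ is onto and has finite-dimensional kernel;
\item[(ii)] $\D f(0)w=(0,w)$ for all $w\in\X''$;
\item[(iii)] for every $x$ near $0$, the functionals supported at $x$ include a
nonempty relatively open subset of the annihilator of $\D f(x)\X''$.
\end{itemize}
Then, for $x=x'+x''$ near $0$,
$$
 F(x)=\zeta(x')+b(\zeta(x'))G(x).
$$
Here $\zeta$ is a $\Cone$ submersion into $\Z$ with $\zeta(0)=0$, each
$b(z):\X''\to\Z$ is bounded and linear, $b(0)=0$, and $b(\cdot)s$ is of class
$\Cone$ for every $s\in\X''$. If $\dim\Z\ge2$, then $b(z)s=\pair{\lambda}{s}z$
for some $\lambda\in(\X'')^*$.
\end{proposition}

\begin{proof}
By (ii), $x\mapsto(x',G(x))$ is a local diffeomorphism. So one can write
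$F(x)=\eta(x',G(x))$, with $\eta$ of class $\Cone$ on a product of open balls.
One has $\D_2\eta(0,0)=0$, and $\D_1\eta$ is onto, with finite-dimensional
kernel, if the balls are small. At the point with coordinates $(x',s)$, the
annihilator in (iii) consists of the functionals
$y^*=(z^*,-\D_2\eta(x',s)^*z^*)$, $z^*\in\Z^*$. For these,
$\pair{y^*}{\D f(x)v}=\pair{z^*}{\D_1\eta(x',s)v}$ whenever $v\in\X'$.

An increment $(v,\sigma)$ of $(x',s)$ corresponds to an increment $v+w$ of $x$,
with $w\in\X''$ and $\|w\|=O(\|v\|+\|\sigma\|)$. By Lemma \ref{lem:supp} (ii),
there is a nonempty open set ${\mathcal O}(x',s)\subseteq\Z^*\setminus\{0\}$,
each element $z^*$ of which satisfies
\begin{equation}\label{eq:key}
 \pair{z^*}{\eta(x'+v,s+\sigma)-\eta(x',s)-\D_2\eta(x',s)\sigma}
 =O(\|v\|^2+\|\sigma\|^p)
\end{equation}
as $(v,\sigma)\to0$ subject to $\pair{z^*}{\D_1\eta(x',s)v}=0$.

For $v=0$, this relation extends by linearity to all $z^*\in\Z^*$. Since $p>2$,
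each function $t\mapsto\pair{z^*}{\eta(x',s+t\sigma)}$ has second symmetric
derivative zero everywhere. By Schwarz's classical theorem it is affine. Thus
$$
 \eta(x',s)=\zeta(x')+\beta(x')s,\qquad\beta(x')=\D_2\eta(x',0).
$$
For every $\sigma$, the mapping $\beta_\sigma=\beta(\cdot)\sigma$ is of class
$\Cone$, because it equals $\eta(\cdot,\sigma)-\eta(\cdot,0)$ when $\sigma$ is
small.

Now take $s=0$ in \eqref{eq:key}, and subtract the same relation with
$\sigma=0$. This gives
$$
 \pair{z^*}{(\beta(x'+v)-\beta(x'))\sigma}=O(\|v\|^2+\|\sigma\|^p).
$$
Replace $(v,\sigma)$ with $(t^pv,t^2\sigma)$, divide by $t^{p+2}$ and let
$t\to0^+$. As $2p>p+2$, one obtains, for $z^*\in{\mathcal O}(x',0)$,
\begin{equation}\label{eq:implic}
 \pair{z^*}{\D\zeta(x')v}=0\quad\Longrightarrow\quad
 \pair{z^*}{\D\beta_\sigma(x')v}=0.
\end{equation}
In particular, $\D\beta_\sigma$ vanishes on $\ker\D\zeta$. In suitable local
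coordinates $\zeta$ is a linear projection, so $\beta=b\circ\zeta$ near $0$,
with $b$ as stated.

Let $T$ be the derivative of $b(\cdot)\sigma$ at $z=\zeta(x')$. By
\eqref{eq:implic}, every element of ${\mathcal O}(x',0)$ is an eigenvector of
$T^*$. Two independent eigenvectors whose midpoint is an eigenvector have the
same eigenvalue. Hence $T=\kappa(z)\id$ for a scalar $\kappa(z)$.

Finally, let $\dim\Z\ge2$, and let $z$ range over a small ball. For $z^*\ne0$,
the function $\pair{z^*}{b(\cdot)\sigma}$ has derivative $\kappa(\cdot)z^*$. It
is therefore a function of $\pair{z^*}{z}$ alone, and so is $\kappa$. Any two
points lie on a common closed hyperplane, so $\kappa$ is constant. Thus
$b(z)\sigma$ is a multiple of $z$, with a coefficient independent of $z$. This
coefficient is linear and bounded in $\sigma$.
\end{proof}

When $f$ is not injective, a boundary point of a ball may be mapped into the
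interior of the image. The next lemma rules this out at the points which will
be needed.

\begin{lemma}\label{lem:visible}
Let $\X=l^p_n$ and $\Y=\R^m$, and let $f$ be of class $\Coneone$ near $x$. Let
$\xi=\D f(x)^*y^*$ be a unit vector. Suppose that $\partial_if(x)\ne0$ and that
$\xi_j\ne0$ for all $j\ne i$. If $\pair{y^*}{e}>0$ and $r$ is small enough, then
$f(\ball{x-ru_\xi}{r})$ contains no point $f(x)+te$ with $t>0$.
\end{lemma}

\begin{proof}
Write $u=u_\xi$. Suppose that $f(x+k)=f(x)+te$, with $t>0$ and $\|u+k/r\|\le1$.
Then $0<\|k\|\le2r$ and $\pair{\xi}{k}\le0$. Moreover,
$te=\D f(x)k+O(\|k\|^2)$. Applying $y^*$ shows that $t$ and $\pair{\xi}{k}$ are
both $O(\|k\|^2)$, and hence so is $\D f(x)k$. Since $\partial_if(x)\ne0$, it
follows that $\|k\|^2\le C\sum_{j\ne i}k_j^2$ for small $r$. Here and below the
constants do not depend on $r$ or $k$.

For $j\ne i$ one has $u_j\ne0$, so there is $c>0$ with
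$$
 |u_j+\tau|^p\ge|u_j|^p+p\xi_j\tau+c\tau^2,\qquad|\tau|\le2.
$$
For $j=i$ the same holds with $c=0$. Take $\tau=k_j/r$ and sum over $j$. One
finds $c\sum_{j\ne i}k_j^2\le pr|\pair{\xi}{k}|$. Hence
$\|k\|^2\le C'r\|k\|^2$, which is impossible for small $r$.
\end{proof}

\subsection{Webs of lines}

Let $H$ be a local diffeomorphism of $\R^2$ around $0$. Let us say that $H$
\emph{straightens} a vector $d\ne0$ if it maps each segment near $0$ parallel to
$d$ into a line. The following classical theorem is due to Graf and Sauer
\cite{GraSau24}; see also \cite{BlaBol38}.

\begin{theorem}\label{thm:GS}
If $H$ is of class $\Cinf$ and straightens three pairwise independent vectors,
then the three resulting families of lines lie locally on one cubic curve,
possibly reducible, of the dual projective plane.
\end{theorem}

The smoothness needed here comes from a standard convolution argument.

\begin{lemma}\label{lem:boot}
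If $H$ is of class $\Cone$ and straightens three pairwise independent vectors,
then it is of class $\Cinf$ near $0$.
\end{lemma}

\begin{proof}
The three families of segments are level sets of linear forms $t_1,t_2,t_3$ with
zero sum. Work on a small hexagon $\max_j|t_j|<\delta$. Let $l_j(c)\in\R^3$ be
homogeneous coordinates of the line containing $H(\{t_j=c\})$, normalized so
that a suitable entry equals $1$. Each $l_j$ is of class $\Cone$ on
$(-\delta,\delta)$. The vector $l_1(s)\times l_2(-c-s)$ represents a point of
the line $l_3(c)$. So, for $c$ near a given $c_0$, the vector $l_3(c)$ is
orthogonal to
$$
 \int\chi(s)\,l_1(s)\times l_2(-c-s)\,ds,
$$
where $\chi$ is a smooth bump concentrated near an admissible value of $s$. Two
such values give two independent vectors, which determine $l_3(c)$. If $l_1$ and
$l_2$ are of class ${\rm C}^k$, these convolutions are of class ${\rm C}^{2k}$,
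and hence so is $l_3$. By symmetry and induction, all $l_j$ are smooth on
$(-\delta,\delta)$. So is $H$, being the intersection point of $l_1(t_1)$ and
$l_2(t_2)$.
\end{proof}

\begin{proposition}\label{pro:web}
Let $n\in\{2,3\}$ and let $L:l^p_n\to\R^2$ be linear, with the vectors
$d_i=Le_i$ pairwise independent. If $H$ is of class $\Cinf$ and straightens all
$d_i$, and $\Phi$ is diagonal, then $H\circ L\circ\Phi$ has the Polyak property
around $0$.
\end{proposition}

\begin{proof}
At each point, the symmetric bilinear mapping $\Gamma=(\D H)^{-1}\D^2H$
satisfies $\Gamma(d_i,d_i)\in\R d_i$. So $\Gamma(d_i,\cdot)$ acts on
$\R^2/\R d_i$ as a scalar $\kappa_i$. By symmetry,
$\Gamma(d_i,d_j)=\kappa_id_j+\kappa_jd_i$ for $i\ne j$. Consequently there are
smooth functions $\beta_i$ with
$$
 \Gamma(Lv,Lv)=2\Big(\sum_i\kappa_iv_i\Big)Lv+\sum_i\beta_iv_i^2d_i.
$$
Consider the system
\begin{equation}\label{eq:geod}
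 \ddot z_i=-\beta_i(Lz)\dot z_i^2,\qquad i=1,\dots,n.
\end{equation}
Along any solution, $y=H(Lz)$ satisfies
$\ddot y=2(\sum_i\kappa_i\dot z_i)\dot y$, so $y$ moves on a line. System
\eqref{eq:geod} is the geodesic equation of a smooth symmetric connection. By
Whitehead's theorem \cite{Whit32}, the origin has arbitrarily small
neighborhoods $V$ in which any two points are joined by a solution staying in
$V$.

Let $M$ bound the $|\beta_i|$, take $\rho$ from Lemma \ref{lem:diag}, and choose
$V\subseteq\prod_i\phi_i([-\rho,\rho])$. Let
$S=\ball{a}{r}\subseteq\ball{0}{\rho}$ be such that $\Phi(S)\subseteq V$. Along
a solution in $V$, each $\dot z_i$ vanishes either identically or nowhere. In
the latter case,
$$
 \frac{d^2}{dt^2}\theta_{i,a_i}(z_i)
 =(\theta_{i,a_i}''-\beta_i\theta_{i,a_i}')\dot z_i^2\ge0\qquad\hbox{a.e.}
$$
Hence $\sum_i\theta_{i,a_i}(z_i(t))$ is convex, and a solution joining two
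points of $\Phi(S)$ stays in $\Phi(S)$. Its image under $H\circ L$ contains the
segment between the images of its endpoints.
\end{proof}

\section{Rigidity in the Polyak convexity principle}\label{Sec:3}

The first result requires no differentiability.

\begin{theorem}\label{thm:atomless}
Let $f:\Omega\to\Y$ and $x_0\in\Omega$. Suppose that:
\begin{itemize}
\item[(i)] $\mu$ is atomless, and either $2<p<\infty$ or $p=1$;
\item[(ii)] $f$ is continuous and injective.
\end{itemize}
Then, $f$ has the Polyak property around $x_0$ iff $f(x_0+\cdot)$ coincides near
$0$ with a linear-fractional mapping.
\end{theorem}

\begin{proof}
Only necessity needs a proof. Assume $x_0=0$ and $f(0)=0$, and let $\rho$ be
given by the Polyak property. Put $R=\rho/5$ and $U=\inte\ball{0}{R/2}$. The set
$f(U)$ is convex, as an increasing union of convex sets. Fix distinct
$a,b\in U$ and define
$$
 \gamma(t)=f^{-1}((1-t)f(a)+tf(b))\in U,\qquad t\in[0,1].
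$$
Every ball of radius at most $2R$ which meets $U$ lies in $\ball{0}{\rho}$. By
injectivity, if such a ball contains $\gamma(s)$ and $\gamma(s')$, it contains
$\gamma(t)$ for $s<t<s'$. So Lemma \ref{lem:thin} applies to these three points.

\smallskip\noindent{\it First part}: Let us show that $\gamma$ is continuous.
For $s<t<s'$ one has
$$
 \|\gamma(t)-\gamma(s)\|^p+\|\gamma(s')-\gamma(t)\|^p\le\|\gamma(s')-\gamma(s)\|^p.
$$
For $p=1$ this follows from Lemma \ref{lem:thin} (ii). For $p>2$, let $2h$ be
the difference of $\gamma(s')$ and $\gamma(s)$, and let $z$ be the displacement
of $\gamma(t)$ from their midpoint. Then $\|z\|\le\|h\|$, and Clarkson's
inequality gives
$\|z+h\|^p+\|z-h\|^p\le2^{p-1}(\|z\|^p+\|h\|^p)\le\|2h\|^p$.
Thus $\gamma$ has finite $p$-variation, and so it has one-sided limits. Such a
limit at $t$ lies in $\Omega$ and has the same image as $\gamma(t)$, because $f$
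is continuous. It therefore equals $\gamma(t)$.

\smallskip\noindent{\it Second part}: Let us show that $\gamma([0,1])=[a,b]$.
Since $\gamma$ is continuous and injective, it suffices to show that it lies on
a line. This is already known if $p=1$, so let $p>2$.

Fix a small $\delta>0$. Put $z_0=a$, and let $z_{k+1}$ be the first point of the
curve after $z_k$ at distance $\delta$ from $z_k$. By uniform continuity the
process stops at some $z_N$, with $N\ge1$. Every point of the curve is within
$\delta$ of some $z_k$.

For $0<k<N$, write $z_{k\pm1}=\bar z\pm h$. As $\|z_k-\bar z\|\le\|h\|$, one has
$\delta\le2\|h\|$. By Lemma \ref{lem:thin} (i), there is $\vartheta\in\R$ with
$$
 \|z_k-\bar z-\vartheta h\|\le\varepsilon:=(K+1)R^{-p/2}(2\delta)^{1+p/2}.
$$
Both numbers $|1\pm\vartheta|\,\|h\|$ are within $\varepsilon$ of $\delta$.
Hence $\min\{|\vartheta|,1\}\|h\|\le\varepsilon$. For small $\delta$ one has
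$\varepsilon<\delta/2\le\|h\|$, so $|\vartheta|\,\|h\|\le\varepsilon$. It
follows that $\|z_{k+1}-2z_k+z_{k-1}\|\le4\varepsilon$. Summing twice,
$$
 \|z_k-a-k(z_1-a)\|\le2k^2\varepsilon,\qquad0\le k\le N.
$$
For $k\le\lceil2R/\delta\rceil$, the right-hand side is $O(\delta^{p/2-1})$,
which tends to $0$ with $\delta$. Since $U$ has diameter $R$, this forces
$N<\lceil2R/\delta\rceil$ for small $\delta$. So the whole curve lies within
$o(1)$ of the ray from $a$ through $z_1$. As $b$ belongs to the curve, the
directions of these rays converge to that of $b-a$. The curve, being bounded,
lies on the ray from $a$ through $b$.

\smallskip\noindent{\it Third part}: It has been proved that
$f([a,b])=[f(a),f(b)]$ for all $a,b\in U$. Let $E\subseteq\X$ be a subspace of
finite dimension $d\ge2$. A $d$-simplex in $U\cap E$ with a vertex at $0$ is
mapped onto the convex hull of the images of its vertices. Every point of
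$U\cap E$ is collinear with two points of this simplex. So $f(U\cap E)$ lies in
a $d$-dimensional subspace, and Theorem \ref{thm:FTPG} gives
$$
 f(x)=\frac{\Lambda_Ex}{1+\pair{\lambda_E}{x}},\qquad x\in U\cap E.
$$
The operator $\Lambda_E$ is injective and is the derivative of $f|_E$ at $0$.
Thus $f$ determines $\Lambda_E$, and then $\lambda_E$. Consequently, these are
the restrictions of linear mappings $\Lambda$ and $\lambda$ defined on $\X$.
Since $\lambda>-1$ on $U$, the functional $\lambda$ is bounded. So is
$\Lambda$, which equals $(1+\lambda)f$ on $U$.
\end{proof}

\begin{corollary}
Under hypothesis (i) of Theorem \ref{thm:atomless}, a continuous injective
mapping $f:\X\to\Y$ having the Polyak property around every point is affine.
\end{corollary}

\begin{proof}
By the theorem, $f$ is real-analytic. So the identity
$(1+\pair{\lambda}{x})(f(x)-f(0))=\Lambda x$, valid near $0$, holds on $\X$. If
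$\lambda\ne0$, any $x$ with $\pair{\lambda}{x}=-1$ satisfies $\Lambda x=0$. This
contradicts the injectivity of $\Lambda$.
\end{proof}

Some comments on the hypotheses are in order. The range of $p$ is exact. For
$1<p\le2$ this follows from \cite[Theorem 3.2]{Uder17}. For $p=\infty$, the
mapping $x\mapsto\arctan\circ\,x$ carries balls onto order intervals. It is also
essential that the centers of the balls may vary, as $x/(1+\|x\|)$ shows.
Finally, injectivity cannot be dropped. Let $\mu$ be a probability measure
carrying independent standard Gaussian variables $g_1,g_2$, and put
$Lx=(\int xg_1,\int xg_2)$. The norm $\|t_1g_1+t_2g_2\|_q$ is proportional to
$(t_1^2+t_2^2)^{1/2}$, so $L$ maps balls onto Euclidean discs. Hence $H\circ L$
has the Polyak property for every $\Coneone$ local diffeomorphism $H$ of the
plane.

When there are atoms, diagonal mappings enter the picture. In dimension at
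least three they are the only new ingredient.

\begin{theorem}\label{thm:atoms}
Let $f:\Omega\to\Y$ and $x_0\in\Omega$. Suppose that:
\begin{itemize}
\item[(i)] $2<p<\infty$ and $3\le\dim\X\le\infty$;
\item[(ii)] $f$ is of class $\Cone$ near $x_0$ and $\D f(x_0)$ is invertible.
\end{itemize}
Then, $f$ has the Polyak property around $x_0$ iff
\begin{equation}\label{eq:normal}
 f(x_0+x)=P(\Phi(x))\qquad\hbox{for $x$ near $0$},
\end{equation}
with $P$ linear-fractional and $\Phi$ diagonal.
\end{theorem}

\begin{proof}
Sufficiency is contained in Lemma \ref{lem:diag}. For necessity, assume $x_0=0$,
$\Y=\X$, $f(0)=0$ and $\D f(0)=\id$. A diffeomorphism preserves boundaries. So,
by Lemma \ref{lem:supp} (i), for a local diffeomorphism with the Polyak
property every nonzero functional is supported at every point near $0$, with a
fixed radius. Proposition \ref{pro:ruling} therefore applies to any nonzero band
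$\X''$ of codimension at least two, with $\Z=\X'$.

\smallskip\noindent{\it First part}: Let us split $f$ into three factors. Write
$\X=\X_1\oplus\X_2\oplus\X_3$ with nonzero bands, having projections $\Pi_j$.
Taking $\X''=\X_j$, one obtains $\lambda_j\in\X_j^*$ such that
$$
 \zeta_j=\frac{(\id-\Pi_j)f(x)}{1+\pair{\lambda_j}{\Pi_jf(x)}}
$$
does not depend on $\Pi_jx$. Put $\lambda=\sum_j\lambda_j\circ\Pi_j$ and
$g=f/(1+\pair{\lambda}{f})$. Then
$(\id-\Pi_j)g=\zeta_j/(1+\pair{\lambda}{\zeta_j})$ does not depend on $\Pi_jx$
either. Thus $\Pi_jg(x)$ depends only on $\Pi_jx$, for $j=1,2,3$, on an open
ball $U$ centered at $0$. Shrinking $U$, one can assume that $g$ carries all
balls in $U$ onto convex sets and that $\|\D g-\id\|\le1/2$ on $U$. Since
$f=g/(1-\pair{\lambda}{g})$, it remains to prove that $g$ is diagonal.

\smallskip\noindent{\it Second part}: Let us show that $g$ commutes with every
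band projection. Let $W$ be a nonzero band contained in one of the $\X_j$, say
in $\X_1$, and let $\Pi$ be its projection. Fix $\bar x\in U$. The mapping
$$
 \hat g(k)=\D g(\bar x)^{-1}(g(\bar x+k)-g(\bar x))
$$
splits into three factors as $g$ does. Proposition \ref{pro:ruling}, with
$\X''=W$, gives
$$
 (\id-\Pi)\hat g(k)=(1+\pair{\hat\lambda}{\Pi\hat g(k)})\,\zeta((\id-\Pi)k)
$$
for small $k$. Take $k=k_2+w$, with $0\ne k_2\in X_2$ fixed and $w\in W$
variable, and apply $\Pi_2$. The left-hand side becomes $\hat g(k_2)\ne0$, which
is independent of $w$. So $\pair{\hat\lambda}{\Pi\hat g(w)}$ is constant in $w$.
Differentiation at $w=0$ gives $\hat\lambda=0$.

Hence $\D\hat g(k)W\subseteq W$ for small $k$, and equality holds because
$\D\hat g(k)$ is close to $\id$. This says that the subspace $\D g(x)W$ is
locally constant on $U$. So it equals $W$ throughout $U$. Every band is the sum
of its intersections with the three $\X_j$, so $\D g(x)$ preserves all bands.
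Integration along $[0,\Pi x]$ and $[\Pi x,x]$ now gives $g(\Pi x)=\Pi g(x)$ for
every band projection $\Pi$ and every $x\in U$. In particular,
$$
 g(x)=(g_c(x_c),(\phi_i(x_i))_{i\in I}),
$$
where $\phi_i(0)=0$, $\phi_i'(0)=1$ and $1/2\le\phi_i'\le3/2$.

\smallskip\noindent{\it Third part}: Let us identify the factors. Suppose
$\X_c\ne\{0\}$. The image under $g_c$ of a small ball of $\X_c$ is the
projection of the image under $g$ of a ball of $\X$, so it is convex. By Theorem
\ref{thm:atomless}, $g_c(x)=x/(1+\pair{\lambda_c}{x})$ near $0$. This mapping
commutes with band projections, so $\pair{\lambda_c}{x-\Pi x}=0$ whenever
$\Pi x\ne0$. Hence $\lambda_c=0$ and $g_c=\id$.

Now fix $i\in I$ and a unit vector $e$ in the band complementary to $\R e_i$.
Let $e_i^*$ and $e^*$ be the norming functionals of $e_i$ and $e$. For small
$\alpha$ and $t\ne0$, put
$$
 Q(t)=\frac{\phi_i(\alpha+t)-\phi_i(\alpha)}{t\phi_i'(\alpha)}.
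$$
For $\sigma\in\{1,1/2\}$, apply Lemma \ref{lem:supp} (ii) to $g$, with
$\X''=\{0\}$ and
$$
 x=\alpha e_i,\qquad v=\sigma te_i+te,\qquad
 y^*=\frac{e_i^*}{\sigma\phi_i'(\alpha)}-e^*.
$$
Here $\D g(x)^*y^*=e_i^*/\sigma-e^*$ annihilates $v$, and $\|y^*\|\le5$. One
obtains
$$
 |tQ(\sigma t)-\pair{e^*}{g(te)}|\le Ct^2,
$$
where $C$ and the admissible range of $\alpha$ and $t$ do not depend on $i$.
Hence $|Q(t)-Q(t/2)|\le2C|t|$. Summing over $t,t/2,t/4,\dots$ gives
$|Q(t)-1|\le4C|t|$, and so
$$
 |\phi_i(\alpha+t)-\phi_i(\alpha)-t\phi_i'(\alpha)|\le6Ct^2.
$$
Combining this with the same estimate for $(\alpha+t,-t)$ shows that $\phi_i'$
is $12C$-Lipschitz on an interval independent of $i$. Thus $g$ is diagonal.
\end{proof}

The restriction on the dimension is necessary. By Proposition \ref{pro:web}, the
mapping $(x_1+x_2,x_1x_2)$ has the Polyak property on $l^p_2$ around every point
with $x_1\ne x_2$. It sends the coordinate lines into the tangents of a
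parabola. A mapping of the form \eqref{eq:normal} would send each of the two
families into concurrent or parallel lines.

In optimization, the relevant mappings are usually submersions. For these, the
exceptional behaviour persists in exactly one further pair of dimensions.

\begin{theorem}\label{thm:subm}
Let $\X=l^p_n$, $f:\Omega\to\R^m$ and $x_0\in\Omega$. Suppose that:
\begin{itemize}
\item[(i)] $2<p<\infty$ and $n\ge3$;
\item[(ii)] $f$ is of class $\Coneone$ near $x_0$ and $\D f(x_0)$ is onto;
\item[(iii)] the vectors $d_i=\partial_if(x_0)$ are pairwise linearly
independent.
\end{itemize}
Then, the following assertions hold.
\begin{itemize}
\item[(t)] If $(n,m)\ne(3,2)$, then $f$ has the Polyak property around $x_0$ iff
it has the form \eqref{eq:normal}.
\item[(tt)] If $(n,m)=(3,2)$, then $f$ has the Polyak property around $x_0$ iff
\begin{equation}\label{eq:exotic}
 f(x_0+x)=H(\D f(x_0)\Phi(x))\qquad\hbox{for $x$ near $0$},
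\end{equation}
where $\Phi$ is diagonal and $H$ is a $\Cinf$ local diffeomorphism of $\R^2$
which straightens $d_1,d_2,d_3$.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma \ref{lem:diag} and Proposition \ref{pro:web}. For
necessity, assume $x_0=0$ and $f(0)=0$. Notice that $m\ge2$, and that (ii) and
(iii) persist at the points near $0$.

\smallskip\noindent{\it First part}: Let us establish the following condition,
which is all that the rest of the proof will use.
\begin{itemize}
\item[(S)] For every $i$ and every $x$ near $x_0$, the functionals supported at
$x$ include a nonempty relatively open subset of $\partial_if(x)^\perp$.
\end{itemize}
By (iii), the functionals $y^*\in\partial_if(x)^\perp$ which annihilate no other
partial derivative form such a subset. Apply Lemma \ref{lem:visible} to
$\pm y^*$, suitably normalized. For small $r$, the point $f(x)$ is interior to
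neither of the convex sets $f(S_\pm)$. So $y^*$ is supported at $x$, by Lemma
\ref{lem:supp} (i).

Now identify $\R^m$ with $\Z\times\R$ in such a way that $d_i=(0,1)$, and apply
Proposition \ref{pro:ruling} with $\X''=\R e_i$. The mapping
$(z,s)\mapsto(z+b(z)s,s)$ is a $\Cone$ local diffeomorphism. So the lines
obtained by fixing $z$ form a foliation ${\mathcal F}_i$ near $0$, and $f$ maps
segments parallel to $e_i$ into its leaves. If $m\ge3$, then
$b(z)s=\lambda sz$. In that case ${\mathcal F}_i$ is a \emph{pencil}: its leaves
pass through one point of the projective space, possibly at infinity.

\smallskip\noindent{\it Second part}: Let $m=2$, and restrict $f$ to three of
the variables, say $x_1,x_2,x_3$. The mapping $\Psi(x_1,x_2)=f(x_1,x_2,0)$ is a
$\Coneone$ local diffeomorphism, which carries the coordinate lines to the
leaves of ${\mathcal F}_1$ and ${\mathcal F}_2$. Hence
$$
 \Psi^{-1}(f(x_1,x_2,x_3))=(\alpha_1(x_1,x_3),\alpha_2(x_2,x_3)),
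 \qquad\alpha_j(x_j,0)=x_j.
$$
The foliation $\Psi^{-1}({\mathcal F}_3)$ is tangent to the vector field
$(\partial_3\alpha_1(x_1,0),\partial_3\alpha_2(x_2,0))$. Its entries are
Lipschitz, and by (iii) they do not vanish near $0$. For $j=1,2$, define
$\phi_j\in\Coneone$ by $\phi_j(0)=0$ and
$\phi_j'=1/\partial_3\alpha_j(\cdot,0)$. Then
$H_0=\Psi\circ(\phi_1^{-1},\phi_2^{-1})$ carries the lines with directions
$(1,0)$, $(0,1)$, $(1,1)$ to the leaves of ${\mathcal F}_1$, ${\mathcal F}_2$,
${\mathcal F}_3$. By Lemma \ref{lem:boot}, it is of class $\Cinf$.

The difference $\phi_1(\alpha_1)-\phi_2(\alpha_2)$ is independent of $x_3$, so
$$
 \phi_1(\alpha_1(x_1,x_3))-\phi_1(x_1)=\phi_2(\alpha_2(x_2,x_3))-\phi_2(x_2).
$$
Both sides must be one $\Coneone$ function $\phi_3(x_3)$, with $\phi_3(0)=0$ and
$\phi_3'(0)=1$. Thus
$$
 f(x_1,x_2,x_3)=H_0(\phi_1(x_1)+\phi_3(x_3),\,\phi_2(x_2)+\phi_3(x_3)).
$$
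If $n=3$, this is \eqref{eq:exotic}, with $H=H_0\circ\D H_0(0)^{-1}$ and with
$\Phi$ built from the functions $\phi_j/\phi_j'(0)$. Assertion (tt) is proved.

\smallskip\noindent{\it Third part}: Let $m=2$ and $n\ge4$, and let us show that
every ${\mathcal F}_j$ is a pencil. This is the classical Mayrhofer-Reidemeister
theorem on hexagonal webs of lines (see \cite{BlaBol38}), whose deduction from
Theorem \ref{thm:GS} is included for completeness.

In the dual plane, ${\mathcal F}_j$ is an arc through the point $o_j$
representing $\R d_j$. Let $O_y$ be the dual line consisting of all lines
through $y$. The points $o_j$ are distinct and lie on $O_0$. For $y$ near $0$,
the line $O_y$ meets each arc exactly once.

By the second part and Theorem \ref{thm:GS}, for every triple $J$ of indices the
corresponding arcs lie locally on a cubic ${\mathcal C}_J$. The line $O_0$ is
not a component of it. Otherwise the residual conic would contain the three
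arcs, and hence all the lines $O_y$. By B\'ezout's theorem, ${\mathcal C}_J$
meets $O_0$ exactly at the points $o_j$, $j\in J$, each with multiplicity one.
So ${\mathcal C}_J$ is smooth at $o_j$, and the germ of the $j$-th arc lies on a
single irreducible component ${\mathcal C}_j$. This component is the Zariski
closure of the germ, so it does not depend on $J$. Since $n\ge4$, any index
$k\ne j$ is missing from some triple containing $j$. Hence ${\mathcal C}_j$
meets $O_0$ only at $o_j$, with multiplicity one. It is therefore a line, as
claimed.

\smallskip\noindent{\it Fourth part}: Let $(n,m)\ne(3,2)$, so that every
${\mathcal F}_i$ is a pencil. Its center lies on the projective line containing
$\R d_i$ and differs from the origin. So it has homogeneous coordinates
$c_i=[d_i:\lambda_i]$, for some $\lambda_i\in\R$. Put
$$
 P(z)=\frac{\sum_iz_id_i}{1+\sum_i\lambda_iz_i}.
$$
Since $f(te_i)\in\R d_i$, the equations $f(te_i)=P(\phi_i(t)e_i)$ define a
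diagonal mapping $\Phi$. Both $f$ and $P\circ\Phi$ map segments parallel to
$e_i$ into lines through $c_i$, and they agree on the coordinate axes.

Let us prove that they agree on a small cube, by induction on the number of
nonzero coordinates of $x$. Let $x_i$ and $x_j$ be nonzero, with $i\ne j$. By
the inductive hypothesis, $f(x)$ and $P(\Phi(x))$ both lie on the line joining
$c_i$ with $f(x-x_ie_i)$. They also both lie on the line joining $c_j$ with
$f(x-x_je_j)$. These lines are distinct, because their directions are close to
$d_i$ and $d_j$. Hence $f(x)=P(\Phi(x))$, which completes the proof.
\end{proof}

Some condition like (iii) is needed, since for $m=1$ every continuous function
has the Polyak property. Submersions with parallel partial derivatives, and
noninjective submersions of infinite-dimensional spaces, are not classified
here.

\section{Applications to optimization}\label{Sec:4}

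Let $\X=l^p_n$, $\varphi:\Omega\to\R$ and $g:\Omega\to\R^{m-1}$. For a ball
$S\subseteq\Omega$ and $y\in g(S)$, consider the two problems
$$
 \min_{x\in S}\ \pm\varphi(x)\quad\hbox{ subject to }\quad g(x)=y.
 \leqno({\mathcal P}_\pm)
$$
Their duality gaps are
$$
 \gap({\mathcal P}_\pm)=\min_{x\in S,\ g(x)=y}\pm\varphi(x)
 -\sup_{\eta\in\R^{m-1}}\ \min_{x\in S}
 \left[\pm\varphi(x)+\pair{\eta}{g(x)-y}\right].
$$
A main use of the convexity principle is to show that such gaps vanish near a
regular point (see \cite{Poly01} and \cite[Corollary 4.4]{Uder17}). A vanishing
gap does not by itself require the image of $S$ to be convex. Nevertheless, for
$p>2$ it imposes the same rigidity.

\begin{theorem}\label{thm:dual}
Suppose that $f=(\varphi,g)$ satisfies the hypotheses of Theorem
\ref{thm:subm}, and that $\partial_ig(x_0)\ne0$ for every $i$. Then, the
following assertions are equivalent:
\begin{itemize}
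\item[(t)] there is $\rho>0$ such that
$\gap({\mathcal P}_+)=\gap({\mathcal P}_-)=0$ for every ball
$S\subseteq\ball{x_0}{\rho}$ and every $y\in g(S)$;
\item[(tt)] $f$ has the form \eqref{eq:normal} if $(n,m)\ne(3,2)$, and the form
\eqref{eq:exotic} if $(n,m)=(3,2)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (tt). Then $f(S)$ is convex and compact for all balls $S$ near $x_0$. If
$\tau$ is less than the value of $({\mathcal P}_+)$, then $f(S)$ can be strictly
separated from $(-\infty,\tau]\times\{y\}$. Since $y\in g(S)$, the separating
functional has nonzero first coordinate, and it can be taken as $(1,\eta)$. So
the dual value is at least $\tau$, and $\gap({\mathcal P}_+)=0$. The other sign
is treated in the same way.

Conversely, assume (t). It suffices to verify condition (S) in the proof of
Theorem \ref{thm:subm}. Fix $i$ and a point $x$ near $x_0$. The vector
$\partial_if(x)$ is parallel neither to $(1,0)\in\R\times\R^{m-1}$ nor to
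another partial derivative. So the functionals in $\partial_if(x)^\perp$ which
annihilate none of these vectors form a nonempty relatively open set. Take such
a $y^*$, normalized, and choose $e=(\pm1,0)$ with $\pair{y^*}{e}>0$.

By Lemma \ref{lem:visible}, for small $r$ the point $x$ solves
$({\mathcal P}_\mp)$ with $S=S_-$ and $y=g(x)$. If $f(x)$ were interior to
$\conv f(S_-)$, this set would contain $f(x)+\epsilon e$ for some $\epsilon>0$.
The minimum of the Lagrangian would then be at most $\mp\varphi(x)-\epsilon$ for
every $\eta$, against (t). The same argument, applied to $-y^*$, deals with
$S_+$. By Lemma \ref{lem:supp} (i), $y^*$ is supported at $x$.
\end{proof}

Thus, outside the case of three variables and one constraint, (t) holds only if
the problem is a linear-fractional program in disguise. After a separate change
of each variable, $\varphi$ and the components of $g$ are quotients of affine
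functions with a common denominator. The excluded case does contain other
problems.

\begin{example}
On $l^p_3$, put $t_1=x_2-x_3$, $t_2=x_3-x_1$, $t_3=x_1-x_2$, and
$$
 \varphi(x)=t_1t_2t_3,\qquad g(x)=\tfrac12(t_1^2+t_2^2+t_3^2).
$$
The problems $({\mathcal P}_\pm)$ ask for the extrema of the Vandermonde
determinant of three numbers with prescribed variance. Take $x_0=(0,1,3)$, so
that $(t_1,t_2,t_3)=(-2,3,-1)$ and $\nabla g(x_0)=(-4,-1,5)$.

The $t_j$ are the roots of $t^3-gt-\varphi$, and they are simple near $x_0$.
Hence $f=(\varphi,g)$ is the linear mapping $x\mapsto(t_1,t_2,t_3)$, onto the
plane $t_1+t_2+t_3=0$, followed by a smooth local diffeomorphism. Since $t_j$
does not depend on $x_j$, segments parallel to $e_j$ are mapped into the lines
$$
 \varphi+t_jg=t_j^3.
$$
So $f$ has the form \eqref{eq:exotic}, with $\Phi=\id$, and the vectors
$\partial_jf=(-t_j,1)\,\partial_jg$ are pairwise independent. By Theorem
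\ref{thm:dual}, there is no duality gap on small balls near $x_0$, for any
$p>2$. On the other hand, the functions $1,t,t^3$ are linearly independent on
every interval, so the above lines do not form pencils. In the dual plane they
trace a cuspidal cubic. Therefore $f$ is not of the form \eqref{eq:normal}.
\end{example}

\begin{thebibliography}{99}

\bibitem{ArFlMi12} S. Artstein-Avidan, D.I. Florentin and V.D. Milman,
\emph{Order isomorphisms on convex functions in windows}, in: Geometric Aspects
of Functional Analysis, Lecture Notes in Math. 2050, Springer, 2012, 61--122;
arXiv:1510.03632.

\bibitem{ArtSlo17} S. Artstein-Avidan and B.A. Slomka, \emph{The fundamental
theorems of affine and projective geometry revisited}, arXiv:1604.01762.

\bibitem{BBPP12} I. Banakh, T. Banakh, A. Plichko and A. Prykarpatsky, \emph{On
local convexity of nonlinear mappings between Banach spaces}, arXiv:1205.3412.

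\bibitem{BlaBol38} W. Blaschke and G. Bol, \emph{Geometrie der Gewebe},
Springer, Berlin, 1938.

\bibitem{DieUhl77} J. Diestel and J.J. Uhl, \emph{Vector Measures}, Amer. Math.
Soc., Providence, 1977.

\bibitem{GraSau24} H. Graf and R. Sauer, \emph{\"Uber dreifache Geradensysteme
in der Ebene, welche Dreiecksnetze bilden}, Sitzungsber. Bayer. Akad. Wiss.
Math.-Naturwiss. Abt. (1924), 119--156.

\bibitem{LiuZha97} T. Liu and W. Zhang, \emph{Homogeneous expansions of
normalized biholomorphic convex mappings over $B^p$}, Sci. China Ser. A
\textbf{40} (1997), 799--806.

\bibitem{Poly01} B.T. Polyak, \emph{Convexity of nonlinear image of a small ball
with applications to optimization}, Set-Valued Anal. \textbf{9} (2001),
159--168.

\bibitem{PopRan13} M. Popov and B. Randrianantoanina, \emph{Narrow Operators on
Function Spaces and Vector Lattices}, De Gruyter, Berlin, 2013.

\bibitem{Reis07} G. Rei{\ss}ig, \emph{Convexity of reachable sets of nonlinear
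ordinary differential equations}, Autom. Remote Control \textbf{68} (2007),
1527--1543; arXiv:1211.6080.

\bibitem{Suff70} T.J. Suffridge, \emph{The principle of subordination applied to
functions of several variables}, Pacific J. Math. \textbf{33} (1970), 241--248.

\bibitem{Uder13} A. Uderzo, \emph{On the Polyak convexity principle and its
application to variational analysis}, arXiv:1303.7443.

\bibitem{Uder17} A. Uderzo, \emph{An extension of the Polyak convexity principle
with application to nonconvex optimization}, arXiv:1710.03625.

\bibitem{Whit32} J.H.C. Whitehead, \emph{Convex regions in the geometry of
paths}, Quart. J. Math. \textbf{3} (1932), 33--42.

\end{thebibliography}

\end{document}
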